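# Variable Selection Without a Residual: Linear-Time High-Dimensional Bayesian Optimization and the Price of Unimportant Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection makes high-dimensional Bayesian optimization (BO) cheap by searching over only $d$ of the $D$ variables. In the regret bound of Shen and Kingsford, the other variables, whose derivatives are smaller by a factor $\alpha$, add a residual of order $\alpha(D-d)$ to every iteration. We show that once this residual is below an absolute constant, it can be removed by an algorithm that uses $O(D)$ amortized operations per iteration. For a class of Gaussian process priors containing the squared exponential and smooth Matérn kernels, the cumulative regret after $N$ iterations is $\tilde O(\sqrt N+(D-d)\min\{\alpha N,1/\alpha\})$ for fixed $d$. For each of these kernels, the second term is optimal among all algorithms up to logarithmic factors. We also show that our added conditions on the prior cannot be dropped. In particular, a residual of polylogarithmic size can force linear regret for a number of iterations superpolynomial in $D$.

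## 1 Introduction

This paper concerns the maximization of an unknown function $f$ on $\mathcal X=[0,1]^D$ from noisy evaluations. At iteration $t$, an algorithm queries $x^t$ and observes $y^t=f(x^t)+\epsilon^t$, with independent noise $\epsilon^t\sim\mathcal N(0,\sigma_0^2)$. It loses $r_t=\max f-f(x^t)$, and its cumulative regret is $R_N=\sum_{t\le N}r_t$. In BO, $f$ is a sample path of a Gaussian process (GP).

When $D$ is large, both the regret and the cost of choosing a query can become prohibitive. Shen and Kingsford (2021) address this by dividing the variables into $d$ important and $D-d$ unimportant ones. They assume that the suprema of the partial derivatives have Gaussian tails with constants $a,b$, and that $b$ is replaced by $\alpha b$ for an unimportant variable. Their algorithm VS-GP-UCB fixes the unimportant variables. With probability at least $1-\delta$, it satisfies

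$$
\frac{R_N}{N}\le 2\sqrt{\frac{C_1\beta_N\gamma_N}{N}}+\frac{\pi^2}{3N}+\alpha b(D-d)\sqrt{\log\frac{8Da}{\delta}}. \tag{1}
$$

Here $\beta_N$ is the exploration parameter, $\gamma_N$ is the maximum information gain, and $C_1$ depends on $\sigma_0$. The last term is the *residual*, and it does not decrease with $N$. Running GP-UCB on all variables avoids it, but requires a $D$-dimensional global optimization at every iteration.

We develop an algorithm, VS-BB (Variable Selection Branch and Bound), that avoids both costs. Its first $N$ queries take $O(ND)$ operations, which is the order needed to write them down. Suppose that the residual in (1) is at most $1/600$, and that the prior satisfies two further conditions that hold for the usual smooth stationary kernels. Then VS-BB has

$$
\frac{R_N}{N}=\tilde O\left(\frac1{\sqrt N}+(D-d)\min\left\{\alpha,\frac1{\alpha N}\right\}\right). \tag{2}
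$$

Throughout, $\tilde O$ hides powers of $\log D$ and $\log N$ for fixed $a,b,d,\delta,\sigma_0$. An unimportant variable therefore costs about $1/\alpha$ in total, instead of $\alpha$ per iteration, and the information gain disappears from the bound. We prove that no algorithm pays less for these variables, up to logarithms. We also prove that neither added condition can be deleted, and that the restriction on the residual is sharp for our class of priors up to a power of $\log D$.

## 2 Related work

The standard analysis of BO is that of Srinivas et al. (2010). GP-UCB maximizes the posterior mean plus $\sqrt{\beta_t}$ posterior standard deviations, and its regret is $O(\sqrt{N\beta_N\gamma_N})$ with $\beta_N$ of order $D\log N$.

Several papers extend this analysis to variable selection. Chen et al. (2012) treat variables that have no effect at all. The dropout method of Li et al. (2017) has a residual proportional to $D-d$, and (1) gains the factor $\alpha$. Song et al. (2022) allow the selected set to change, and at each iteration they pay the total importance of the omitted variables. Hoang et al. (2025) obtain a sublinear bound by searching $\lceil t^{1/n}\rceil$ random slices at iteration $t$. Their additional term is $O(N^{1-1/(n(D-1))})$, whose exponent tends to one as $D$ grows. Daulton et al. (2026) observe that BO tends to push weak variables to the boundary. They prune such variables while retaining sublinear regret, after maximizing the acquisition function over the whole domain.

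A second line of work sharpens the dependence on $N$ in fixed dimension. Scarlett (2018) proves bounds $O(\sqrt{N\log N})$ and $\Omega(\sqrt N)$ for $D=1$. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain $\sqrt N$ regret up to logarithms for the squared exponential (SE) kernel and for Matérn kernels with $\nu>2$. Zheng (2026) obtains expected regret $O(\sqrt N\log\log N)$ for the SE kernel, together with an $\Omega(\sqrt N)$ lower bound. The constants in these multivariate results depend on $D$ in an unspecified way, and the algorithms optimize globally over all variables.

The components of our algorithm are classical. Branch and bound for GP sample paths appears in de Freitas et al. (2012). Our selection rule is a noisy form of the monotonicity test of interval optimization (Hansen, 1980), and we estimate derivatives by simultaneous perturbation (Spall, 1992). Our count of boxes is a discrete first-moment argument in the spirit of the Kac–Rice formula (Adler and Taylor, 2007). Zheng (2026) also bounds an expected number of cells, in fixed dimension. The new step here is Lemma B.2, which controls the boxes and their undecided variables together, although the cube has $3^D$ faces.

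## 3 Framework of VS-BB

The algorithm receives importance weights $\rho_1\ge\dots\ge\rho_D>0$, which for the SE kernel are the inverse length scales. It works with the rescaled function

$$
F(u)=f(u_1/\rho_1,\dots,u_D/\rho_D),\qquad u\in\mathcal U=\prod_{j=1}^D[0,\rho_j].
$$

It also receives a number $L\ge1$, intended to bound the first and second partial derivatives of $F$. It needs neither the kernel nor $d$. Put

$$
S=1+\sum_{j=1}^D\rho_j,\qquad V=L^2S^4+2\sigma_0^2,\qquad \varphi(\lambda)=\lambda+\sum_{j=1}^D\min\{\rho_j,\lambda^2/\rho_j\}.
$$

Phase $k=0,1,\dots$ has mesh $h_k=S2^{-k}$ and accuracy $\lambda_k$, the unique positive solution of $\varphi(\lambda_k)=h_k^2$. Since $\varphi(\lambda)\ge\lambda$ and $\varphi(\lambda/2)\ge\varphi(\lambda)/4$,

$$
\lambda_k\le h_k^2,\qquad \lambda_{k+1}\le\lambda_k/2. \tag{3}
$$

### 3.1 Variable selection

Phase $k$ works on a list $\mathcal B_k$ of boxes. In a box $B$, variable $j$ is either *frozen*, with side $\{0\}$ or $\{\rho_j\}$, or *free*. A free side is a dyadic subinterval of $[0,\rho_j]$. The bisection rule below makes its length $w_{j,k}$ satisfy

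$$
w_{j,k}=\rho_j\ \text{ if }\rho_j\le h_k,\qquad h_k/2<w_{j,k}\le h_k\ \text{ otherwise}. \tag{4}
$$

Let $J(B)$ be the set of free variables, and let $W(B)=\sum_{j\in J(B)}w_{j,k}$ be the $\ell_1$ diameter of $B$.

A variable is frozen when the data show that $F$ is monotone in it throughout the box. Freezing reduces $W(B)$, which makes the next test more sensitive. Variable $j$ is selected for bisection only if it is still free when the mesh falls below $\rho_j$.

### 3.2 Sampling and elimination

For $\zeta\in\{-1,1\}^D$, let $B[\zeta]$ be the vertex of $B$ that takes the upper end of side $j$ if $\zeta_j=1$ and the lower end otherwise. Each box carries a number $\omega(B)$, which will bound the oscillation of $F$ on it.

**Algorithm 1 (VS-BB).** Set $\mathcal B_0=\{\mathcal U\}$ and $\omega(\mathcal U)=LS$. For $k=0,1,\dots$, do the following.

1. *Sample.* Visit each $B\in\mathcal B_k$. If $B$ is the $i$-th box visited since the start, draw $\lceil2V\lambda_k^{-2}\log(32Di^2/\delta)\rceil$ independent uniform sign vectors $\zeta$. For each, query $B[\zeta]$ and $B[-\zeta]$, obtaining $y_+$ and $y_-$. Let $\hat\mu(B)$ be the average of $(y_++y_-)/2$, and let $\hat\theta_j(B)$ be the average of $\zeta_j(y_+-y_-)$.
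2. *Eliminate.* Delete $B$ if $\hat\mu(B)+\omega(B)+2\lambda_k<\max_{B'\in\mathcal B_k}\hat\mu(B')$.
3. *Freeze.* In each remaining $B$, find all free $j$ with
$$|\hat\theta_j(B)|>\lambda_k+Lw_{j,k}W(B). \tag{5}$$
Intersect each such side with $\{\rho_j\}$ if $\hat\theta_j(B)>0$, and with $\{0\}$ otherwise. Delete the result if it is empty.
4. *Bisect.* Halve every remaining side longer than $h_{k+1}$. The resulting boxes $B'$ are the children of $B$, and all children together form $\mathcal B_{k+1}$. Set
$$\omega(B')=2L\Big(W(B)^2+\sum_{j\in J(B')}\min\{\rho_j,\lambda_k\}\Big).$$

In steps 3 and 4, $W(B)$ refers to the box before freezing. If a list is ever empty, the algorithm repeats its last query forever.

## 4 Computational complexity analysis

We count arithmetic operations, comparisons, square roots, logarithms and random bits at unit cost.

**Proposition 4.1.** *For every sequence of observations, the first $N$ queries of VS-BB can be computed with $O(ND)$ operations. The implied constant is absolute.*

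Appendix A contains the proof. For comparison, with $p$ selected variables and $n$ observations, one quasi-Newton step of the GP fit in Shen and Kingsford (2021) costs $O(p^2+pn^2+n^3)$. Proposition 4.1 covers the entire algorithm and assumes no optimization oracle.

## 5 Regret bound analysis

We use the following assumption on the prior.

**Assumption 5.1.** *The function $f$ is a centered GP on $[0,1]^D$ with $C^2$ sample paths. There are $a,b\ge1$ such that, for all $i,j$ and all $s>0$:*

*(i) $\mathbb P(\sup_x|\partial_jf|>\rho_js)\le ae^{-(s/b)^2}$;*

*(ii) $\mathbb P(\sup_x|\partial_i\partial_jf|>\rho_i\rho_js)\le ae^{-(s/b)^2}$;*

*(iii) the covariance matrix of $\nabla f(x)$ does not depend on $x$ and is at least $\operatorname{diag}(\rho_1^2,\dots,\rho_D^2)$ in the semidefinite order.*

With $\rho_j=1$ for $j\le d$ and $\rho_j=\alpha$ for $j>d$, condition (i) is the assumption behind (1). Condition (ii) is its analogue for second derivatives. Condition (iii) says that the weights are the true scales of the gradient.

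**Theorem 5.1.** *Suppose that Assumption 5.1 holds. Fix $\delta\in(0,1)$ and run VS-BB with $L=b\sqrt{\log(8aD^2/\delta)}$. Let $d\in\{0,\dots,D\}$ be any index such that*

$$
L\sum_{j>d}\rho_j\le\frac1{400}, \tag{6}
$$

*and define*

$$
M=(240LS)^{d+1},\qquad \Gamma=\frac{VM}{\delta}\log\frac{DM\log(3N)}{\delta}.
$$

*For each $N\ge1$, with probability at least $1-\delta$,*

$$
R_N\le CL^2\log^2\frac M\delta\left[\sqrt{\Gamma N}+\log^2(3N)\sum_{j=1}^D\min\left\{\rho_jN,\frac{\Gamma}{\rho_j}\right\}\right],
$$

*where $C$ is an absolute constant. Moreover, $R_N/N\to0$ with probability at least $1-\delta$.*

The theorem is proved in Appendix B. The idea is that, on a box of diameter $W$, a variable has an uncertain derivative sign with probability about $LW$. Freezing should therefore multiply the diameter due to the unimportant variables by about $L\sum_{j>d}\rho_j$. The difficulty is that the boxes depend on $f$, so this probability cannot be applied to them directly.

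To see which kernels are covered, consider

$$
\kappa(x,x')=\mathbb E\cos\Big(Q\sum_j\rho_jZ_j(x_j-x'_j)\Big), \tag{7}
$$

where $Z\sim\mathcal N(0,I_D)$, and $Q>0$ is independent of $Z$ with $\mathbb EQ^2=1$. The SE kernel has $Q=1$. The Matérn kernel of smoothness $\nu>1$ has $Q^2=(2\nu-2)/\chi^2_{2\nu}$.

**Proposition 5.2.** *For the kernel (7), Assumption 5.1 holds with $a=3$ in the following cases. The constants depend only on the law of $Q$ and on $\vartheta$.*

*(a) If $\mathbb EQ^6<\infty$, one can take $b=C_QS$. This covers the SE kernel and Matérn kernels with $\nu>3$.*

*(b) If $\mathbb EQ^{4+2\vartheta}<\infty$ for some $\vartheta\in(0,1)$, one can take, for any $d$,*
$$b=C_{Q,\vartheta}\Big(1+\sqrt d\,S^\vartheta+\sqrt{D-d}\,\big(\textstyle\sum_{j>d}\rho_j^2\big)^{\vartheta/2}\Big).$$
*This covers every Matérn kernel with $\nu>2$.*

The proof is in Appendix C. We can now compare directly with (1).

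**Corollary 5.3.** *Suppose that Assumption 5.1 holds with $\rho_j=1$ for $j\le d$ and $\rho_j=\alpha$ for $j>d$. If the residual in (1) is at most $1/600$, then VS-BB satisfies (2) with probability at least $1-\delta$.*

Indeed, the left side of (6) is at most $\sqrt2$ times the residual, and $S\le d+2$. Hence $L$, $M$ and $\Gamma$ are all $\tilde O(1)$.

For the SE kernel and for $\nu>3$, the corollary applies whenever $\alpha\le c/(D\sqrt{\log(2D)})$, with $c$ independent of $D$. Near the top of this range, it gives $R_N=\tilde O(\sqrt N+D^2)$, whereas (1) is linear in $N$. For $\nu=5/2$, the constant $b$ stays bounded as $D$ grows if $\alpha\le D^{-3/2-\eta}$ for a fixed $\eta>0$.

The choice $d=D$ always satisfies (6). For a fixed prior and a fixed confidence level, Theorem 5.1 therefore also gives $R_N=O(\sqrt{N\log\log N})$.

## 6 Lower bound analysis

The cost of the unimportant variables in Theorem 5.1 is unavoidable, even with full knowledge of the kernel and unlimited computation.

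**Theorem 6.1.** *Suppose that the hypotheses of Theorem 5.1 hold with $\delta\le1/4$ and $\rho_j^2=\operatorname{Var}\partial_jf(x)$. Suppose also that the kernel is stationary and even in each coordinate of $x-x'$, as in (7). For every algorithm and every $N$, with probability at least $1/3$,*

$$
R_N\ge c\sum_{j>d}\min\left\{\rho_jN,\frac{\sigma_0^2}{\rho_j\log M}\right\},
$$

*where $c>0$ is an absolute constant.*

See Appendix D for the proof. The bound holds for each individual kernel and each horizon. For fixed $a,b,d,\delta,\sigma_0$ and bounded $S$, it matches the terms $j>d$ of Theorem 5.1 up to logarithms. The other terms of that theorem are $\tilde O(\sqrt N)$.

In the same regime, Theorem 5.1 implies $R_N=\tilde O(D\sqrt N)$. The next result, proved in Appendix E, shows what any such polynomial bound requires.

**Theorem 6.2.** *There are absolute constants $a,b,n_0$ with the following property. Let $n\ge n_0$ be an integer, let $D$ be a multiple of $n^5$, let $\rho_j=\alpha$ for all $j$, and put $\tau=\alpha D/n^5$. There are two centered GP priors with smooth paths such that:*

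*(a) the first satisfies (i) and (iii), and also (ii) if $\tau\ge1$;*

*(b) the second satisfies (i) and (ii).*

*Under either prior, every algorithm has, with probability at least $1/2$,*

$$
R_N\ge\tfrac15\min\{\tau,\tau^2\}\,N\qquad\text{for all }N\le e^n.
$$

First take $D=n^5$ and $\alpha=D^{-2}$. Then (6) holds with $d=0$ for large $D$, yet the average regret stays above $D^{-4}/5$ for $\exp(D^{1/5})$ iterations. So if either (ii) or (iii) is deleted, no bound of the form $D^{O(1)}N^{1-c}$ with $c>0$ is possible. In particular, no such bound follows from the assumption of Shen and Kingsford alone.

Next take $\tau=1$ and $D=n^5\lceil\exp(n^{5/6})\rceil$. All three conditions hold, and $\sum_j\rho_j$ is of order $\log^6D$. The average regret is at least $1/5$ for $\exp(c\log^{6/5}D)$ iterations. So (6) cannot be relaxed by more than a polylogarithmic factor. Up to logarithms, $\alpha=1/D$ is the threshold for polynomial regret bounds in this class.

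## 7 Conclusion

For smooth stationary priors with a nondegenerate gradient, a small residual of variable selection can be removed in linear time. Up to logarithms, an unimportant variable of weight $\rho_j$ then costs $\min\{\rho_jN,1/\rho_j\}$, and for the standard kernels no algorithm pays less.

The result has limitations. The domain is a cube, and the weights are known. The bound is exponential in $d$ and, unlike (1), polynomial in $1/\delta$. Its constants are large, and we make no claim about practical performance. Finally, the priors of Theorem 6.2 are not SE or Matérn priors, so those particular kernels may allow efficient algorithms beyond (6).

## A Proof of Proposition 4.1

Drawing a sign vector, forming two vertices and updating the averages costs $O(D)$. Steps 2 and 3 cost $O(D)$ per sampled box, and each such box has used at least two queries.

Step 4 is done lazily. We store the parent after freezing and enumerate its children with a binary counter, creating each child only when it is about to be sampled. This costs $O(D)$ per visited box, including the computation of $\omega$.

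Finally, $\varphi$ is a polynomial of degree at most two between consecutive weights, and its coefficients are partial sums. So $\lambda_k$ can be found in $O(D)$ operations, once per phase. Every completed phase contains a query. ∎

## B Proof of Theorem 5.1

In this section $C$ denotes an absolute constant that may change from line to line.

### B.1 The tests are safe

Let $\mathcal E_1$ be the event that $|\partial_jF|\le L$ and $|\partial_i\partial_jF|\le L$ on $\mathcal U$ for all $i,j$. By (i), (ii) and a union bound, $\mathbb P(\mathcal E_1^c)\le\delta/4$. On $\mathcal E_1$, both $F$ and each $\partial_jF$ are $L$-Lipschitz in the $\ell_1$ norm.

Condition on $F$ and on everything observed before a box $B$ is visited. The mean $\mu(B)$ of $\hat\mu(B)$ is the average of $F$ over the vertices of $B$. For free $j$, the mean of $\hat\theta_j(B)$ is $\theta_j(B)=2\mathbb E_\zeta[\zeta_jF(B[\zeta])]$. This is $w_{j,k}$ times the average of $\partial_jF$ along the edges of $B$ in direction $j$.

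On $\mathcal E_1$, each summand of these estimates is a variable with range of length at most $2LS$, plus independent Gaussian noise of variance at most $2\sigma_0^2$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $V$. For the $i$-th box, the probability that some estimate errs by more than $\lambda_k$ is therefore at most

$$
2(D+1)\frac{\delta}{32Di^2}\le\frac{\delta}{8i^2}.
$$

Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that no estimate in any phase $k$ errs by more than $\lambda_k$. Summing over $i$ gives $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Lemma B.1.** *On $\mathcal E$, the following hold for every $k$ and every $B\in\mathcal B_k$.*

*(1) If a free $j$ satisfies (5), then $\partial_jF$ has the strict sign of $\hat\theta_j(B)$ throughout $B$. Otherwise,*
$$|\partial_jF|\le2\lambda_k/w_{j,k}+2LW(B)\quad\text{throughout }B. \tag{8}$$

*(2) $\max_BF-\min_BF\le\omega(B)$.*

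*(3) Some $B^*\in\mathcal B_k$ contains a global maximizer. If $B$ survives step 2, then*
$$\max_{\mathcal U}F-\min_BF\le4\lambda_k+2\omega(B)+\omega(B^*).$$

*Proof.* For $u\in B$ we have $|\hat\theta_j(B)-w_{j,k}\partial_jF(u)|\le\lambda_k+Lw_{j,k}W(B)$. This gives part (1).

Part (2) is clear for $\mathcal U$. If $B'$ is a child of $B$ and $j\in J(B')$, then (8) and $|\partial_jF|\le L$ give
$$w_{j,k}|\partial_jF|\le2L\min\{\rho_j,\lambda_k\}+2Lw_{j,k}W(B)\quad\text{on }B.$$
Summing over $j\in J(B')$ proves part (2) for $B'$.

For part (3), suppose that $B^*\in\mathcal B_k$ contains a maximizer $u^*$. For every $B\in\mathcal B_k$,
$$\hat\mu(B^*)+\lambda_k+\omega(B^*)\ge F(u^*)\ge\hat\mu(B)-\lambda_k,$$
so $B^*$ survives step 2. If $\partial_jF(u^*)>0$ then $u_j^*=\rho_j$, and if $\partial_jF(u^*)<0$ then $u_j^*=0$. Thus step 3 keeps $u^*$, and so does step 4. The first claim follows by induction. For a surviving $B$,
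$$\min_BF\ge\hat\mu(B)-\lambda_k-\omega(B)\ge\hat\mu(B^*)-3\lambda_k-2\omega(B),$$
and the second claim follows. ∎

### B.2 Counting boxes and free variables

Define
$$
p_{j,k}=\max\left\{\frac{\min\{\rho_j,h_k\}}{h_k},\ \frac{\min\{\rho_j,\lambda_k\}}{10Lh_k^2}\right\}.
$$
By (3), $p_{j,k}\le1$. Give the initial box the *load* $z=1$. For $k\ge1$, give $B\in\mathcal B_k$ the load $z(B)=2\sum_{j\in J(B)}p_{j,k-1}$. Then

$$
W(B)\le z(B)h_k,\qquad \sum_{j\in J(B)}\min\{\rho_j,\lambda_{k-1}\}\le20Lz(B)h_k^2, \tag{9}
$$

and the first inequality also holds for $k=0$.

Let $B^0\supseteq\dots\supseteq B^k=B$ be the line of ancestors of $B$. Let $q(B)$ be the least integer $q\ge12$ such that
$$z(B^i)\le q+k-i\qquad\text{for all }0\le i\le k.$$
By (9) and the definition of $\omega$,

$$
\omega(B)\le CL^2q(B)^2h_k^2. \tag{10}
$$

**Lemma B.2.** *Let $\Psi_k=\sum_{B\in\mathcal B_k}e^{q(B)/8}$. Under (6), $\mathbb E[\mathbf 1_{\mathcal E}\Psi_k]\le M$ for every $k$.*

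*Proof.* The case $k=0$ is immediate. Fix $k\ge1$. In steps 1 and 2 we work on $\mathcal E$.

*Step 1: each box has its own witness on a deterministic grid.* Call $j$ *heavy* if $\rho_j>h_k$, and *light* otherwise. No light variable has been bisected before phase $k$. Let $\mathcal G_j$ consist of $0$ and $\rho_j$ and, for heavy $j$, the midpoints of the dyadic intervals of length $w_{j,k}$. By (4) there are at most $2\rho_j/h_k$ such midpoints. Put $\mathcal G=\prod_j\mathcal G_j$.

For $B\in\mathcal B_k$, define its witness $u=u(B)\in\mathcal G$ as follows. Each heavy coordinate is the midpoint of the corresponding side of $B$, where a frozen side is its own midpoint. With these fixed, the light coordinates maximize $F$ over all of $\prod_{j\text{ light}}\{0,\rho_j\}$.

We claim that $u\in B^i$ for all $i$. This holds for $i=0$, and the heavy coordinates always lie in the required sides. Suppose that $u\in B^i$ and that a light $j$ is frozen in passing to $B^{i+1}$. The whole segment of $\mathcal U$ through $u$ in direction $j$ lies in $B^i$. By Lemma B.1, $F$ increases strictly along it toward the chosen endpoint. Maximality forces $u_j$ to be that endpoint, so $u\in B^{i+1}$.

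Distinct boxes have distinct witnesses. They descend from different children of their last common ancestor, so for some heavy $j$ their sides lie in different halves of a bisected interval. Neither midpoint can be the bisection point, so their $j$-th coordinates differ.

*Step 2: constraints on the gradient at a witness.* Let $g=\nabla F(u(B))$ and $q=q(B)$. For every $j$,

$$
\begin{cases}
g_j\le L\rho_j&\text{if }u_j=0,\\
g_j\ge-L\rho_j&\text{if }u_j=\rho_j,\\
|g_j|\le5Lqh_k&\text{otherwise}.
\end{cases} \tag{11}
$$

For light $j$, this follows from maximality and $|\partial_j^2F|\le L$. For heavy frozen $j$, it follows from the sign statement in Lemma B.1. For heavy free $j$, apply (8) in $B^{k-1}$. Since $w_{j,k-1}>h_k$ and $\lambda_{k-1}\le4h_k^2$, we get
$$|g_j|\le8h_k+4L(q+1)h_k\le5Lqh_k.$$

Given $g_j$, the number of values $u_j\in\mathcal G_j$ satisfying (11) is at most

$$
n_j(g_j)=1+\mathbf 1\{|g_j|\le L\rho_j\}+\frac{2\rho_j}{h_k}\mathbf 1\{|g_j|\le5Lqh_k\}.
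$$

If $q>12$, there is a further constraint. Put $s_i=q+k-i$. By minimality of $q$, some $0\le i<k$ has $z(B^{i+1})>s_i-2$, while $z(B^i)\le s_i$. By (3) and (4), $2\lambda_i/w_{j,i}\le2\lambda_i/\rho_j+4h_i$. Thus (8) and (9) show that every $j\in J(B^{i+1})$ has $I_{j,i}(g)=1$, where
$$I_{j,i}(g)=\mathbf 1\{|g_j|\le2\lambda_i/\rho_j+3Ls_ih_i\}.$$
The variables $j\le d$ contribute at most $2d$ to a load. Hence, for this $i$,

$$
Y_i(g):=\sum_{j>d}p_{j,i}I_{j,i}(g)>s_i/2-1-d. \tag{12}
$$

*Step 3: the first moment.* Let $X_q$ be the number of $B\in\mathcal B_k$ with $q(B)=q$. By (iii), at every deterministic $u$ the vector $\nabla F(u)$ has the law of one Gaussian vector $G$ with covariance at least $I_D$. Sum the probabilities of (11) and (12) over $u\in\mathcal G$, and use $\mathbf 1\{Y>t\}\le e^{Y-t}$. This gives

$$
\mathbb E[\mathbf 1_{\mathcal E}X_q]\le\sum_{i<k}e^{d+1-s_i/2}\,\mathbb E\Big[e^{Y_i(G)}\prod_jn_j(G_j)\Big]\qquad(q>12). \tag{13}
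$$

For $q=12$, (11) alone gives $\mathbb E[\mathbf 1_{\mathcal E}X_{12}]\le\mathbb E\prod_jn_j(G_j)$.

Write $G=G'+Z$, with $Z\sim\mathcal N(0,I_D)$ independent of $G'$, and condition on $G'$. The coordinates $G_j$ are then independent, and $\mathbb P(|G_j|\le t)\le t$. All bounds below are uniform in $G'$. First,
$$\mathbb E\,n_j(G_j)\le1+11Lq\rho_j.$$
For $s\ge q$ and $d\ge1$, the arithmetic–geometric mean inequality gives

$$
\prod_{j\le d}\mathbb E\,n_j(G_j)\le(1+11LSs/d)^d\le(88LS)^de^{s/8}. \tag{14}
$$

The final bound also holds for $d=0$.

For the other variables, fix $i$ and abbreviate $h=h_i$, $s=s_i$ and $t_j=\min\{\rho_j,\lambda_i\}$. The definition of $\lambda_i$ gives $\sum_{j>d}t_j^2/\rho_j\le h^2$. By Cauchy–Schwarz and (6), $\sum_{j>d}t_j\le h/20$. Therefore

$$
\begin{aligned}
\sum_{j>d}p_{j,i}\,\mathbb EI_{j,i}
&\le\sum_{j>d}\Big(\frac{\rho_j}h+\frac{t_j}{10Lh^2}\Big)\Big(\frac{2t_j}{\rho_j}+3Lsh\Big)\\
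&\le\frac1{10}+\frac{3s}{400}+\frac15+\frac{3s}{200}=\frac3{10}+\frac{9s}{400}.
\end{aligned}
$$

Since $e^p\le1+2p$ for $0\le p\le1$,
$$\mathbb E[n_je^{p_{j,i}I_{j,i}}]\le\mathbb Ee^{p_{j,i}I_{j,i}}+e\,\mathbb E[n_j-1]\le1+2p_{j,i}\mathbb EI_{j,i}+30Ls\rho_j.$$
Multiplying these bounds and using (6),

$$
\prod_{j>d}\mathbb E[n_je^{p_{j,i}I_{j,i}}]\le\exp\Big(\frac35+\frac{48s}{400}\Big)\le e^{1+s/8}. \tag{15}
$$

The $s_i$ are distinct integers larger than $q$. So for $q>12$, (13)–(15) give
$$\mathbb E[\mathbf 1_{\mathcal E}X_q]\le e^2(88eLS)^d\sum_{s>q}e^{-s/4}\le30(240LS)^de^{-q/4}.$$
For $q=12$, (14) and (6) give the bound $(88LS)^de^{12/8+132/400}\le7(240LS)^d$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\Psi_k]\le(240LS)^d\Big(7e^{3/2}+30\sum_{q>12}e^{-q/8}\Big)\le90(240LS)^d\le M.\qquad∎$$

### B.3 Summing the regret

Put $\lambda_*=\sqrt{\Gamma/N}$ and $\Pi=\sum_j\min\{\rho_jN,\Gamma/\rho_j\}$. Let $K$ be the first $k$ with $\lambda_k\le\lambda_*$. This number is deterministic. Since $\Gamma\ge S^4$ and $\lambda_k\le S^24^{-k}$, we have $K\le C\log(3N)$. Put $m_k=1+|k-K|$, so that $\sum_km_k^{-2}\le3$.

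By Lemma B.2 and Markov's inequality, with probability at least $1-\delta/2-3\delta/8-\delta/8=1-\delta$, the event $\mathcal E$ holds and

$$
\Psi_k\le\frac{8Mm_k^2}{\delta}\ \text{ for all }k,\qquad \sum_{k<K}|\mathcal B_k|\le\frac{8MK}{\delta}. \tag{16}
$$

On this event, $q(B)^2\le Cm_k\log^2(M/\delta)$ for $B\in\mathcal B_k$. A query in phase $k\ge1$ lies in a box that survived step 2 of phase $k-1$. By Lemma B.1, (3) and (10), its regret is at most
$$\Lambda m_kh_k^2,\qquad\text{where }\Lambda=CL^2\log^2(M/\delta).$$
The same bound holds in phase 0, where the regret of a query is at most $LS$.

For $k\ge K$ we have $m_kh_k^2\le h_K^2\le\varphi(\lambda_*)$. These phases therefore contribute at most
$$\Lambda N\varphi(\lambda_*)=\Lambda(\sqrt{\Gamma N}+\Pi).$$

For $k<K$, each box has index $i\le8MK/\delta$. Since $\lambda_k^2\le V$, it receives at most $C\delta\Gamma/(M\lambda_k^2)$ queries. Also $\lambda_k>\lambda_*$, so
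$$\frac{h_k^2}{\lambda_k^2}=\frac{\varphi(\lambda_k)}{\lambda_k^2}\le\frac1{\lambda_k}+\frac\Pi\Gamma.$$
By (16) and $|\mathcal B_k|\le\Psi_k$, these phases contribute at most

$$
C\Lambda\frac{\delta\Gamma}M\sum_{k<K}|\mathcal B_k|\,m_k\Big(\frac1{\lambda_k}+\frac\Pi\Gamma\Big)\le C\Lambda\Big(\Gamma\sum_{k<K}\frac{m_k^3}{\lambda_k}+K(K+1)\Pi\Big).
$$

By (3), $\lambda_k\ge2^{K-1-k}\lambda_*$ for $k<K$. The remaining sum is thus at most $C/\lambda_*$, and $\Gamma/\lambda_*=\sqrt{\Gamma N}$. This proves the regret bound.

Finally, Lemma B.2 shows that $\sum_k\Psi_k/(k+1)^2<\infty$ almost surely on $\mathcal E$. By Lemma B.1 and (10), the largest regret of a query in phase $k$ then tends to zero. Every phase is finite, so $R_N/N\to0$. ∎

## C Proof of Proposition 5.2

We use a standard consequence of the Sudakov–Fernique and Borell–TIS inequalities (Adler and Taylor, 2007, Chapter 2). Let $X$ be a continuous centered GP on a box with side lengths $l_j$. Suppose that $\mathbb E(X(u)-X(u'))^2\le c_1^2\|u-u'\|_2^2$ and $\operatorname{Var}X(u)\le c_2^2$. Comparison with $c_1\langle Z,u\rangle$ gives $\mathbb E\sup X\le c_1\sum_jl_j$, and hence

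$$
\mathbb P\Big(\sup|X|>c_1\sum_jl_j+t\Big)\le2e^{-t^2/(2c_2^2)}. \tag{17}
$$

The process $F$ is stationary, and its spectral measure is the law of $QZ$. Its gradient has covariance $I_D$, which is (iii).

Let $X$ be a first or second mean-square partial derivative of $F$, and put $\vartheta=1$ in case (a). Using $2(1-\cos t)\le4|t|^{2\vartheta}$ and Hölder's inequality in the spectral representation, we get
$$\operatorname{Var}X(u)\le C,\qquad \mathbb E(X(u)-X(u'))^2\le C\|u-u'\|_2^{2\vartheta},$$
where $C$ depends only on the law of $Q$ and on $\vartheta$. By Kolmogorov's criterion these derivatives have continuous versions, so $F$ has a $C^2$ version.

In case (a), apply (17) and take $b=C_QS$ with $C_Q$ large. For $s\ge b$ this gives $\mathbb P(\sup|X|>s)\le2e^{-(s/b)^2}$. For $s<b$, the bound $3e^{-(s/b)^2}$ exceeds one. Thus (i) and (ii) hold.

In case (b), $\mathcal U$ lies in a product of two Euclidean balls, of dimensions $d$ and $D-d$ and radii $S$ and $(\sum_{j>d}\rho_j^2)^{1/2}$. An $m$-dimensional ball of radius $R$ has covering number at most $(3R/\eta)^m$ at scale $\eta<R$, and one at larger scales. In Dudley's entropy integral for the metric $\|u-u'\|_2^\vartheta$, it therefore contributes at most $C_\vartheta\sqrt mR^\vartheta$. This bounds $\mathbb E\sup X$ by the stated expression. The Borell–TIS inequality finishes the proof as in case (a). ∎

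## D Proof of Theorem 6.1

By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Let $u^t\in\mathcal U$ be its rescaled queries.

*Reduction to signs.* Define $\pi(u)$ by rounding the first $d$ coordinates down to multiples of $1/(400Ld)$ and setting the others to zero. The range $\mathcal P$ of $\pi$ satisfies $2|\mathcal P|\le2(1+400LS)^d\le M^2$. If $u'$ agrees with $u$ in the first $d$ coordinates, then (6) gives $\|u'-\pi(u)\|_1\le1/(200L)$. On the event $\mathcal E_1$ of Appendix B, it follows that

$$
|\partial_jF(u')-\partial_jF(\pi(u))|\le1/200. \tag{18}
$$

For $j>d$, put $\zeta_{t,j}=1$ if $u_j^t\le\rho_j/2$, and $\zeta_{t,j}=-1$ otherwise. Let
$$I_{t,j}=\mathbf 1\{\zeta_{t,j}\,\partial_jF(\pi(u^t))\ge1/100\}.$$
Move every coordinate with $I_{t,j}=1$ by $\zeta_{t,j}\rho_j/2$. The move stays in $\mathcal U$, and (18) applies along it. Thus, on $\mathcal E_1$,

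$$
r_t\ge\frac1{400}\sum_{j>d}\rho_jI_{t,j}. \tag{19}
$$

*The signs are not learned early.* Fix $j>d$ and $v\in\mathcal P$. Let $\xi=\partial_jF(v)\sim\mathcal N(0,1)$ and $\phi(u)=\operatorname{Cov}(F(u),\xi)$. Evenness of the kernel gives $\phi(u)=0$ when $u_j=v_j$, and Cauchy–Schwarz gives $|\partial_j\phi|\le1$. Hence $|\phi|\le\rho_j$ on $\mathcal U$.

By the Gaussian conditioning formula, any $t-1$ observations reduce the variance of $\xi$ by at most
$$\eta^2=(t-1)\rho_j^2/\sigma_0^2.$$
The posterior mean of $\xi$ is a martingale with conditionally Gaussian increments, whose conditional variances sum to this reduction. It is therefore sub-Gaussian with variance proxy $\eta^2$.

Let $N_j=\min\{N,1+\lfloor c'\sigma_0^2/(\rho_j^2\log M)\rfloor\}$, where $c'$ is a small absolute constant, and take $t\le N_j$. Then the posterior variance is at least $1/2$. By a union bound, with probability at least $0.99$ the posterior means for all $v\in\mathcal P$ are at most $1/100$ in absolute value. Since $\pi(u^t)$ and $\zeta_{t,j}$ are determined by the past,
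$$\mathbb EI_{t,j}\ge0.99\,\mathbb P\big(\mathcal N(0,1/2)\ge0.02\big)\ge0.47.$$

*Summation.* Let $Y=\sum_{j>d}\sum_{t\le N_j}\rho_jI_{t,j}$ and $Y_0=\sum_{j>d}\rho_jN_j$. Then $0\le Y\le Y_0$ and $\mathbb EY\ge0.47Y_0$, so $\mathbb P(Y\ge Y_0/10)\ge0.41$. Also $\mathbb P(\mathcal E_1^c)\le\delta/4\le1/16$. By (19), $R_N\ge Y_0/4000$ with probability at least $1/3$. ∎

## E Proof of Theorem 6.2

*Construction.* Fix a smooth function $\psi$ supported in $[-1/2,1/2]$ with $\int\psi^2=1$. Let $H$ be the convolution of white noise on $\mathbb R^n$ with $\prod_{l\le n}\psi(z_l)$. It is a smooth stationary GP of variance one. Its spectral measure is a product of identical symmetric laws with all moments finite. So $H$ and its partial derivatives of order at most two satisfy the hypotheses of (17) with absolute constants.

Divide the variables into $n$ groups of equal size. Let $z_l(u)\in[0,n^4]$ be $\tau^{-1}$ times the sum of the $u_j$ in group $l$. Put $T=\sqrt{n\log n}$, and let $\xi\sim\mathcal N(0,I_D)$ be independent of $H$. In rescaled coordinates, the two priors are

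$$
F_1(u)=\langle\xi,u\rangle+\frac\tau TH(z(u)),\qquad F_2(u)=\frac{\min\{\tau,\tau^2\}}TH(z(u)).
$$

Cover $[0,n^4]^n$ by $n^{5n}$ cubes of side $1/n$ and apply (17) to each. For every first or second partial derivative $X$ of $H$,
$$\mathbb P\big(\sup|X|>C+t\big)\le2\exp(5T^2-t^2/C).$$
Thus $\sup|X|/T$ has a Gaussian tail with absolute constants. Each derivative in $u$ contributes a factor $1/\tau$, so (i) and (ii) hold as claimed. The gradient of $F_1$ is $\xi$ plus an independent stationary field, which gives (iii).

*The maximum is large.* Let $u^0$ maximize $\langle\xi,u\rangle$. Call $j$ *cheap* if $-n^{-2}/10\le\xi_j<0$, in which case $u^0_j=0$. The number of cheap variables in a group is binomial with mean at least $0.03D/n^3\ge0.03n^2$. By Chebyshev's inequality and a union bound, with probability $1-O(1/n)$ every group has at least $D/n^4$ of them.

Raising $D/n^5$ cheap variables of group $l$ from $0$ to $\alpha$ increases $z_l$ by one. So every point of $z(u^0)+\{0,\dots,n-1\}^n$ can be reached while decreasing the linear term by at most
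$$n\cdot\frac D{n^4}\cdot\frac{\alpha}{10n^2}=\frac\tau{10}.$$
Given $\xi$, the values of $H$ at these $n^n$ points are independent standard normals. Since $1.4<\sqrt2$, their maximum exceeds $1.4T$ with probability tending to one. On these events,

$$
\max F_1\ge\langle\xi,u^0\rangle+1.3\tau,\qquad \max F_2\ge1.4\min\{\tau,\tau^2\}. \tag{20}
$$

*No algorithm finds a large value.* Partition $\mathbb R^n$ into cells $m+[0,1)^n$, with $m\in\mathbb Z^n$. Call a cell *high* if the supremum of $H$ on it exceeds $1.1T$. Cover a cell by cubes of side at most $n^{-1/2}$ and apply (17) with $c_2=1$. For large $n$, the probability that the cell is high is at most
$$2\lceil\sqrt n\rceil^n\exp\big(-(1.1T-C\sqrt n)^2/2\big)\le n^{-n/10}.$$

Call cell $m$ *touched* if, for some $t\le e^n$, the point $z(u^t)$ lies in a cell $m'$ with $\|m-m'\|_\infty\le2$. All observations made before the first such query are independent of the white noise in $m+[-1,2)^n$. More precisely, whether $m$ is touched is determined by the white noise outside that set, together with $\xi$, the observation noise and the algorithm's randomness. Whether $m$ is high is determined by the white noise inside it. The two events are therefore independent.

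At most $5^ne^n$ cells are touched. Hence the probability that some touched cell is high is at most $5^ne^nn^{-n/10}$, which tends to zero. Outside this event, $H(z(u^t))\le1.1T$ for all $t\le e^n$. Together with (20), this gives $r_t\ge\tau/5$ under the first prior and $r_t\ge0.3\min\{\tau,\tau^2\}$ under the second. For $n_0$ large enough, all these events hold together with probability at least $1/2$. ∎
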